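# Minimax Regret for Linear Bandits with Doubly Logarithmically Many Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized algorithms for stochastic linear bandits access the arm set through a linear maximization oracle, typically in every round. Absolute Thompson Sampling (ATS) makes $2K$ calls in $K$ rounds and has regret $\widetilde O(d^{3/2}\sqrt K)$. A more recent algorithm attains the minimax rate $O(d\sqrt K)$ with $K$ calls. We show that $O(d\ln d+d\ln\ln K)$ calls *in total* give regret $O(d\sqrt K)$ on every compact arm set. Our algorithm, Lazy Absolute Thompson Sampling (LATS), uses the ATS rule to test and repair an experimental design. A horizon-free version improves the time-uniform regret bound of ATS by more than a factor $\sqrt d$ with $\widetilde O(d)$ calls. We also prove that regret $O(d\sqrt K)$ requires $\Omega(d\ln\ln(K/d^2))$ calls. This determines the oracle complexity of minimax regret up to constant factors and an additive $O(d\ln d)$ term.

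## 1 Introduction

In a stochastic linear bandit, a learner repeatedly pulls an arm from a set $\mathcal A\subset\mathbb R^d$ and observes a noisy linear reward. When $\mathcal A$ consists of paths, matchings or the solutions of an integer program, the dominant computational cost is maximizing a linear function over it. An algorithm should then be judged both by its regret and by the number of calls it makes to this oracle.

Kitamura, Liu and Szepesvári (2026) proposed ATS, which takes the absolute value of the perturbation in Thompson Sampling (TS). It makes two calls per round. Their main theorem bounds its regret by $O(d^{3/2}\sqrt K\ln(K/\delta))$ for all $K$ simultaneously, with probability $1-\delta$. Gopalan (2026) has since obtained the minimax expected regret $O(d\sqrt K)$ with one call per round. That rate cannot be improved, so we ask how many calls it requires.

In Section 4 we introduce **Lazy Absolute Thompson Sampling (LATS)**. It rests on the observation that the ATS rule is an exact separation oracle for a seminorm that measures reward errors relative to gaps. A few ATS queries either certify that a design is informative enough or return arms that improve it. The table compares the resulting guarantees at constant confidence, omitting constant factors.

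| Result | Regret | Total oracle calls |
|---|---|---|
| Kitamura et al. (2026) | $d^{3/2}\sqrt K\ln K$, uniformly in $K$ | $K$ |
| Ito et al. (2019) | $\widetilde O(d^{3/2}\sqrt K)$ | $\mathrm{poly}(d,\ln K)$ |
| Gopalan (2026) | $d\sqrt K$, in expectation | $K$ |
| **Theorem 1** | $d\sqrt K$, known horizon | $d\ln d+d\ln\ln K$ |
| **Theorem 2** | $d\sqrt{K\ln\ln K}$, uniformly in $K$ | $(d+\ln\ln K)\ln K$ |
| **Theorem 3** (lower bound) | $d\sqrt K$ | at least $d\ln\ln(K/d^2)$ |

Section 5 gives the lower bounds. We construct an arm set on which every learner with minimax regret must pull $\Omega(d\ln\ln(K/d^2))$ *distinct arms*, even if it knows the set and has unlimited computation. Both the upper and the lower bound extend to a trade-off between regret and calls. We also show that the factor $\sqrt{\ln(1/\delta)}$ in our high-probability bound is nearly optimal for algorithms that make few calls.

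## 2 Related Work

The Upper Confidence Bound (UCB) algorithm has regret $\widetilde O(d\sqrt K)$ but maximizes a nonlinear index (Abbasi-Yadkori et al., 2011). Linear TS uses one call per round and has regret $\widetilde O(d^{3/2}\sqrt K)$ (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Two recent papers attain the minimax rate $O(d\sqrt K)$ on general arm sets. Gopalan (2026) freezes the sampling mean within stages and compares the estimation error with a Gaussian in convex order. Our Lemma 3 uses the same comparison. Wang (2026) analyzes phased elimination with G-optimal designs, which need not be efficiently computable. That analysis charges an estimation failure at the scale of the phase in which it occurs, as our expected regret bound does.

The closest work on reducing oracle use is by Ito et al. (2019), who make $\mathrm{poly}(d,\ln K)$ calls, and Hanna et al. (2023), who give an oracle-based algorithm with $O(\ln\ln K)$ batches. Both have regret $\widetilde O(d^{3/2}\sqrt K)$. Both use barycentric spanners, whose standard construction takes $O(d^2\ln d)$ calls (Awerbuch and Kleinberg, 2004). Kim et al. (2025) obtain a doubly logarithmic dependence on $K$ under the richer semi-bandit feedback.

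Several other ingredients have precedents. Rescaling arms by estimated gaps appears in Zhu et al. (2022) and Hanna et al. (2023). Gaussian width is used as a design criterion by Katz-Samuels et al. (2020) and Wagenmaker et al. (2021). Growing a determinant while discounting old design points goes back to Wynn (1970). Doubly exponential schedules are standard in batched bandits (Perchet et al., 2016; Gao et al., 2019). The batch lower bounds in those papers do not give oracle lower bounds, because they already hold with two arms.

## 3 Preliminary

We write $\|x\|_A=\sqrt{x^\top Ax}$ and use $\preceq$ for the positive semidefinite order. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

### 3.1 Stochastic Linear Bandits

The arm set $\mathcal A$ is a fixed compact subset of the Euclidean unit ball. In round $k$ the learner pulls $\phi_k\in\mathcal A$ and observes $r_k=\phi_k^\top\theta^\star+\eta_k$. Here $\|\theta^\star\|_2\le B$, and $\eta_k$ is zero-mean and $R$-sub-Gaussian given the past and $\phi_k$. We divide rewards by $\max\{B,R\}$ and so assume $B=R=1$. Define
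$$\Delta_\theta(\phi)=\max_{\psi\in\mathcal A}\psi^\top\theta-\phi^\top\theta,\qquad \Delta=\Delta_{\theta^\star}\le 2,\qquad \mathrm{Regret}(K)=\sum_{k=1}^K\Delta(\phi_k).$$

Given $v\in\mathbb R^d$, the oracle returns a maximizer of $\phi^\top v$ over $\mathcal A$. An *oracle algorithm* accesses $\mathcal A$ only through the oracle and pulls only arms that the oracle has returned.

### 3.2 Absolute Perturbations

Given an estimate $\theta$ and a Gaussian perturbation $v$, ATS selects
$$\phi\in\arg\max_{\psi\in\mathcal A}\ \psi^\top\theta+|\psi^\top v|. \tag{1}$$
This takes two calls, at $\theta+v$ and $\theta-v$. Kitamura et al. (2026) motivate the rule by the identity
$$\mathbb E|\phi^\top\Lambda^{-1/2}\xi|=\sqrt{2/\pi}\,\|\phi\|_{\Lambda^{-1}},\qquad \xi\sim\mathcal N(0,I). \tag{2}$$

## 4 Lazy Absolute Thompson Sampling

An arm with a large gap needs only a rough reward estimate. For $\epsilon>0$, we therefore define the seminorm and the width
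$$N_{\theta,\epsilon}(v)=\max_{\phi\in\mathcal A}\frac{|\phi^\top v|}{\epsilon+\Delta_\theta(\phi)},\qquad W_{\theta,\epsilon}(\Lambda)=\mathbb E\,N_{\theta,\epsilon}(\Lambda^{-1/2}\xi).$$
We omit the subscript $\theta$ when $\theta=\theta^\star$. An estimate $\theta$ is *$\epsilon$-accurate* if $N_\epsilon(\theta-\theta^\star)\le1/4$. It is then $\epsilon'$-accurate for every $\epsilon'\ge\epsilon$.

The arm $\phi$ in (1) maximizes $|\psi^\top v|-\Delta_\theta(\psi)$. Hence
$$N_{\theta,\epsilon}(v)\le1\iff|\phi^\top v|\le\epsilon+\Delta_\theta(\phi). \tag{3}$$
Algorithm 1 uses this test to build a design of small width. It pulls no arms.

> **Algorithm 1:** $\mathrm{Design}(\theta,\epsilon,\Lambda,\rho,\ell)$, where $\epsilon\in(0,4]$, $\Lambda\succ0$, $\rho\ge2$, and $\ell\ge1$ is an integer.
>
> 1. Set $\tau=1250\rho^3\sqrt\ell$, $w=4d\rho\tau^2$, $M=1+\lfloor\log_\rho(1+2w)\rfloor$ and $m=d+M+\ell$.
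> 2. Start with an empty list $\mathcal D$ of pairs $(\phi,n)$. At all times, $V$ denotes $\Lambda+\sum_{\mathcal D}n\phi\phi^\top$.
> 3. Run at most $M$ epochs. Each epoch repeats the following query until it has recorded $m$ passes or $d$ additions.
>    - Draw $\xi\sim\mathcal N(0,I)$ conditioned on $\|\xi\|_2^2\le2d$. Compute $\phi$ by (1) with $v=\tau V^{-1/2}\xi$.
>    - If $|\phi^\top v|\le\epsilon+\Delta_\theta(\phi)$, record a *pass*. Otherwise *add* the pair $\big(\phi,\ w/(\epsilon+\Delta_\theta(\phi))^2\big)$ to $\mathcal D$.
>
>    If the epoch ends with $m$ passes, go to line 4. Otherwise call the epoch *full* and halve every $n$ in $\mathcal D$.
> 4. Round every $n$ up to an integer and return $\mathcal D$.

LATS alternates between building designs and pulling them.

> **Algorithm 2:** LATS, with a schedule $(\epsilon_j,\rho_j,\ell_j,T_j)$ satisfying $\epsilon_1=4$ and $\epsilon_j/\rho_j\le\epsilon_{j+1}\le\epsilon_j$.
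>
> Set $\hat\theta_1=0$ and $\Lambda_1=I$. In phase $j=1,2,\dots$:
>
> 1. Call the oracle at $\hat\theta_j$ and pull the returned greedy arm $T_j$ times. This call also makes $\Delta_{\hat\theta_j}$ computable.
> 2. Set $\mathcal D_j=\mathrm{Design}(\hat\theta_j,\epsilon_j,\Lambda_j,\rho_j,\ell_j)$ and $\Lambda_{j+1}=\Lambda_j+\sum_{\mathcal D_j}n\phi\phi^\top$.
> 3. For every $(\phi,n)$ in $\mathcal D_1,\dots,\mathcal D_j$, pull $\phi$ another $n$ times. Set $\hat\theta_{j+1}=\Lambda_{j+1}^{-1}\sum_k\phi_kr_k$, summing over these pulls only.

### 4.1 Properties of LATS

**Remark 1 (Width and accuracy).** By Jensen's inequality, enlarging the covariance of a centered Gaussian cannot decrease the mean of a convex function. So $W_{\theta,\epsilon}(\Lambda)$ is nonincreasing in $\Lambda$. Also, (2) gives
$$\|\phi\|_{\Lambda^{-1}}\le\sqrt{\pi/2}\;W_{\theta,\epsilon}(\Lambda)\,(\epsilon+\Delta_\theta(\phi))\qquad\text{for all }\phi\in\mathcal A. \tag{4}$$
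An accurate estimate may stand in for $\theta^\star$ in these quantities.

**Lemma 1.** *If $\theta$ is $\epsilon$-accurate, then $\frac12(\epsilon+\Delta)\le\epsilon+\Delta_\theta\le\frac32(\epsilon+\Delta)$ on $\mathcal A$. In particular, $\Delta\le2\Delta_\theta+\epsilon$ and $W_\epsilon\le\frac32W_{\theta,\epsilon}$.*

*Proof.* Every arm satisfies $|\phi^\top(\theta-\theta^\star)|\le(\epsilon+\Delta(\phi))/4$. Thus the optimal values under $\theta$ and $\theta^\star$ differ by at most $\epsilon/4$, and $|\Delta_\theta-\Delta|\le\epsilon/2+\Delta/4$. ∎

**Remark 2 (Cost and quality of a design).** Each addition multiplies $\det V$ by at least $2\rho$, which limits the number of queries. Halving keeps the total weight bounded however many arms are added, which avoids a factor $\ln d$ in the regret.

**Lemma 2.** *Let $\mathcal D$ be the output of Algorithm 1, let $\Lambda^+=\Lambda+\sum_{\mathcal D}n\phi\phi^\top$, and let $F$ be the number of full epochs.*

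*(a) The algorithm makes $O((d+\ell)(F+1))$ calls. Moreover, $F\le M=O(1+\ln(d\ell)/\ln\rho)$ and $\det\Lambda^+\ge\rho^{dF}\det\Lambda$.*

*(b) With $c(\phi)=\min\{4,\epsilon+\Delta_\theta(\phi)\}$,*
$$\epsilon\sum_{\mathcal D}n\le\sum_{\mathcal D}n\,c(\phi)\le\frac{18dw}{\epsilon}=O\!\left(\frac{d^2\rho^7\ell}{\epsilon}\right).$$

*(c) Suppose that $\|\phi\|_{\Lambda^{-1}}\le\epsilon+\Delta_\theta(\phi)$ for all $\phi\in\mathcal A$. Then $W_{\theta,\epsilon}(\Lambda^+)\le1/(78\rho^2\sqrt\ell)$ with probability at least $1-\rho^{-\ell}$.*

*Proof.* (a) The bound on $M$ follows from its definition. An epoch has at most $d+m=O(d+\ell)$ queries, each costing two calls.

When $\phi$ is added, $V$ increases by $wxx^\top$, where $x=\phi/(\epsilon+\Delta_\theta(\phi))$. Since
$$1<|x^\top v|\le\tau\sqrt{2d}\,\|x\|_{V^{-1}},$$
the determinant is multiplied by $1+w\|x\|_{V^{-1}}^2\ge2\rho$. Halving leaves a matrix that is at least $V/2$. A full epoch therefore multiplies $\det V$ by at least $\rho^d$. Rounding only increases $V$.

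(b) Before rounding, each addition increases $\sum_{\mathcal D}n(\epsilon+\Delta_\theta(\phi))^2$ by $w$. By induction, this sum is at most $dw$ at the start of each epoch, and so at all times
$$\sum_{\mathcal D}n(\epsilon+\Delta_\theta(\phi))^2\le2dw. \tag{5}$$
The list has at most $dM\le dw$ entries. After rounding, $\sum_{\mathcal D}n\,c(\phi)^2\le2dw+16dw$. The claim follows because $c\ge\epsilon$.

(c) The hypothesis, (5) and the AM–GM inequality give
$$\frac{\det V}{\det\Lambda}\le\left(\frac{\operatorname{tr}(\Lambda^{-1}V)}{d}\right)^d\le(1+2w)^d$$
at all times before rounding. Hence $F<M$, and the last epoch ends with $m$ passes.

Call a pass *bad* if the current $V$ has $W_{\theta,\epsilon}(V)>16\rho/\tau$. The event $\|\xi\|_2^2\le2d$ has Gaussian probability at least $1/2$. By (3) and the small-ball bound of Lemma 4, the conditional probability that a query is a bad pass is at most $2\cdot2/(16\rho)=1/(4\rho)$. An epoch has at most $2m$ queries. So the probability that some epoch has $m$ bad passes is at most
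$$M\binom{2m}{m}(4\rho)^{-m}\le\rho^{M-m}\le\rho^{-\ell}.$$
Outside this event, some $V$ in the last epoch has width at most $16\rho/\tau\le1/(78\rho^2\sqrt\ell)$. No halving follows, so $V\preceq\Lambda^+$. ∎

### 4.2 Regret Analysis

In our main result, the parameter $\Gamma$ trades regret against calls.

**Theorem 1 (Known horizon).** *For every $K\ge3$, $\delta\in(0,1/2]$ and $\Gamma\ge2$, there is an explicit schedule under which LATS satisfies*
$$\mathrm{Regret}(K)=O\big(\Gamma d\sqrt{K\ln(1/\delta)}\big),$$
*both with probability at least $1-\delta$ and in expectation. On every run, the number of calls is*
$$O\!\left(\Big(d+\ln\frac1\delta\Big)\left[\ln\Big(2+\frac{\ln K}{\ln\Gamma}\Big)+\frac{\ln(d+\ln(1/\delta))}{\ln\Gamma}\right]\right).$$
*In particular, $\Gamma=2$ and $\delta=1/2$ give expected regret $O(d\sqrt K)$ with $O(d\ln d+d\ln\ln K)$ calls.*

**Theorem 2 (Unknown horizon).** *Let $\delta\in(0,1/2]$ and $\lambda_K=\ln(\ln(3K)/\delta)$. There is an explicit schedule, independent of $K$, under which LATS satisfies, with probability at least $1-\delta$,*
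$$\mathrm{Regret}(K)=O\big(d\sqrt{K\lambda_K}\big)\qquad\text{for all }K\ge1.$$
*On every run, it makes $O((d+\lambda_K)\ln(3K))$ calls in the first $K$ rounds.*

*Proof of Theorems 1 and 2.* We show that small width gives an accurate estimate (**Step 1**) and that accuracy passes from each phase to the next (**Step 2**). We then choose the two schedules (**Steps 3 and 4**). For the analysis, we let the interaction continue beyond round $K$.

**Step 1. From width to accuracy.** The pulls in line 3 are fixed before any of their rewards is observed. This gives the following lemma.

**Lemma 3.** *Fix $\epsilon>0$ and $t\ge1$, and condition on the history before line 3 of phase $j$. If $W_\epsilon(\Lambda_{j+1})\le1/(52\sqrt t)$, then $\hat\theta_{j+1}$ is $\epsilon$-accurate with probability at least $1-e^{-t}$.*

*Proof.* Write $\Lambda=\Lambda_{j+1}$, $W=W_\epsilon(\Lambda)$ and $\sigma=\sqrt{\pi/2}\,W$. By (4), the map $z\mapsto N_\epsilon(\Lambda^{-1/2}z)$ is $\sigma$-Lipschitz. We have
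$$\hat\theta_{j+1}-\theta^\star=X-\Lambda^{-1}\theta^\star,\qquad X=\Lambda^{-1}\sum_k\phi_k\eta_k.$$
Since $\Lambda\succeq I$, the bias satisfies $N_\epsilon(\Lambda^{-1}\theta^\star)\le\sigma$. For $s>0$,
$$\mathbb E e^{sN_\epsilon(X)}\overset{(a)}{\le}\mathbb E e^{4sN_\epsilon(\Lambda^{-1/2}\xi)}\overset{(b)}{\le}e^{4sW+8s^2\sigma^2}.$$
Here (a) uses Lemma 5 and $\Lambda^{-1}(\sum_k\phi_k\phi_k^\top)\Lambda^{-1}\preceq\Lambda^{-1}$. Inequality (b) is Gaussian concentration: $\mathbb Ee^{s(f(\xi)-\mathbb Ef(\xi))}\le e^{s^2\sigma^2/2}$ for $\sigma$-Lipschitz $f$. By Chernoff's bound, with probability at least $1-e^{-t}$,
$$N_\epsilon(\hat\theta_{j+1}-\theta^\star)\le4W+\sigma+4\sigma\sqrt{2t}\le13W\sqrt t\le\tfrac14.\qquad∎$$

**Step 2. Propagating accuracy.** Let $\mathcal E_0$ be the sure event. For $j\ge1$, let $\mathcal E_j$ be the event that $\hat\theta_{j+1}$ is $\epsilon_{j+1}$-accurate and
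$$W_{\epsilon_{j+1}}(\Lambda_{j+1})\le\frac1{52\rho_j\sqrt{\ell_j}}. \tag{6}$$

On $\mathcal E_{j-1}$, the estimate $\hat\theta_j$ is $\epsilon_j$-accurate and the hypothesis of Lemma 2(c) holds in phase $j$. For $j=1$, this follows from $\hat\theta_1=0$, $\Lambda_1=I$ and $\epsilon_1=4$. For $j\ge2$, it follows from (4), (6) and Lemma 1. Therefore, with conditional probability at least $1-\rho_j^{-\ell_j}$,
$$W_{\epsilon_{j+1}}(\Lambda_{j+1})\overset{(a)}{\le}\rho_jW_{\epsilon_j}(\Lambda_{j+1})\overset{(b)}{\le}\tfrac32\rho_jW_{\hat\theta_j,\epsilon_j}(\Lambda_{j+1})\overset{(c)}{\le}\frac1{52\rho_j\sqrt{\ell_j}},$$
where (a) uses $\epsilon_j\le\rho_j\epsilon_{j+1}$, (b) uses Lemma 1, and (c) uses Lemma 2(c). Applying Lemma 3 with $t=\rho_j^2\ell_j$, for which $e^{-t}\le\rho_j^{-\ell_j}$, we get
$$\mathbb P(\mathcal E_{j-1}\setminus\mathcal E_j)\le2\rho_j^{-\ell_j}. \tag{7}$$

**Step 3. The schedule for a known horizon.** Set
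$$\ell=10+\lceil\log_2(1/\delta)\rceil,\qquad\rho=2\Gamma^{1/7},\qquad\epsilon_*=d\sqrt{\ell/K}.$$
If $\epsilon_*>1$, take $T_1=\infty$. This makes one call and has regret at most $2K\le2d\sqrt{K\ell}$. Otherwise, let $J\ge1$ be the least integer with $\epsilon_*\rho^{8(9/8)^J-8}\ge4$. For $1\le j\le J$, set
$$\rho_j=\rho^{(9/8)^{J-j}},\qquad\epsilon_{j+1}=\epsilon_*(\rho_j/\rho)^8,\qquad\ell_j=\ell,\qquad T_j=0.$$
Finally, set $T_{J+1}=\infty$. The choice of $J$ gives $\epsilon_2<4\le\rho_1\epsilon_2$, and $\epsilon_j=\rho_j\epsilon_{j+1}$ for $2\le j\le J$. So the schedule is admissible, and $\epsilon_{J+1}=\epsilon_*$.

We have $J=O(\ln(2+\ln K/\ln\Gamma))$ and $\sum_j1/\ln\rho_j\le9/\ln\rho$. Summing Lemma 2(a) over the phases gives the stated number of calls.

For $1\le j\le J$, let $\mathcal H_j$ be the event that $\hat\theta_i$ is $\max\{\epsilon_i,\epsilon_{j+1}\}$-accurate for every $i\le J+1$. Since $\rho_{i-1}\ge2^{1/8}\rho_i$ and $\ell\ge10$, inequality (7) shows that $\mathcal E_1\cap\dots\cap\mathcal E_j$ fails with probability at most $4\rho_j^{-\ell}$. The matrices $\Lambda_i$ increase, so (6) remains true with any later matrix in place of $\Lambda_{j+1}$. Applying Lemma 3 at accuracy $\epsilon_{j+1}$ to the $J-j$ later estimates gives
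$$\mathbb P(\mathcal H_j^c)\le(4+J-j)\rho_j^{-\ell}. \tag{8}$$

Let $c_i$ be the function $c$ of Lemma 2(b) in phase $i$. On $\mathcal H_j$, Lemma 1 and $\Delta\le2$ imply $\Delta\le2c_i+\epsilon_{j+1}$, and the final greedy arm has gap at most $\epsilon_{j+1}$. The design $\mathcal D_i$ is pulled in $J-i+1$ phases. Hence, on $\mathcal H_j$,
$$\mathrm{Regret}(K)\le K\epsilon_{j+1}+O(S),\qquad S=\sum_{i=1}^J(J-i+1)\frac{d^2\rho_i^7\ell}{\epsilon_i}. \tag{9}$$
Using $\epsilon_i\ge\epsilon_{i+1}$ and $\rho_i\ge2^{(J-i)/8}\rho$,
$$S\le\frac{d^2\rho^7\ell}{\epsilon_*}\sum_{s\ge0}(s+1)2^{-s/8}=O(\Gamma d\sqrt{K\ell}).$$
Taking $j=J$ in (8) and (9) proves the high-probability bound.

For the expectation, let $\mathcal H_0$ be the sure event. Then (9) also holds for $j=0$, because $\epsilon_1=4$. Apply (9) with the largest $j$ for which $\mathcal H_j$ occurs. Since $\epsilon_j\le\epsilon_*\rho_j^9$ and $\ell\ge10$,
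$$\begin{aligned}\mathbb E\,\mathrm{Regret}(K)&\le O(S)+K\epsilon_*+K\sum_{j=1}^J\epsilon_j\mathbb P(\mathcal H_j^c)\\&\le O(S)+K\epsilon_*\Big(1+\sum_{j=1}^J\frac{4+J-j}{\rho_j}\Big)=O(\Gamma d\sqrt{K\ell}).\end{aligned}$$
This proves Theorem 1.

**Step 4. The schedule for an unknown horizon.** Set
$$\rho_j=2,\qquad\epsilon_j=2^{3-j},\qquad\ell_j=\lceil\log_2(4j^2/\delta)\rceil,\qquad T_j=d^2\ell_j4^j.$$
By (7), all the events $\mathcal E_j$ hold together with probability at least $1-\delta$.

If $K\le T_1$, there is one call and the regret is at most $2\sqrt{KT_1}$. Otherwise, let $j$ be the last phase whose greedy pulls ended before round $K$. Then $T_j\le K$, so $j\le\log_4K$ and $\ell_j=O(\lambda_K)$.

Suppose that all the $\mathcal E_i$ hold. By Lemmas 1 and 2(b), pulling the design $\mathcal D_i$ once costs $O(d^2\ell_j2^i)$ for $i\le j$. This happens at most $j-i+1$ times by round $K$. The greedy pulls of phase $i\le j+1$ cost at most $T_i\epsilon_i=O(d^2\ell_j2^i)$. Summing,
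$$\mathrm{Regret}(K)=O(d^2\ell_j2^j)=O\big(d\sqrt{\ell_jT_j}\big)=O\big(d\sqrt{K\lambda_K}\big).$$

On every run, Lemma 2(b) gives $\operatorname{tr}\Lambda_{j+1}=O(T_j)=O(K)$. Thus $\ln\det\Lambda_{j+1}=O(d\ln K)$. By Lemma 2(a), the first $j$ phases contain $O(\ln K)$ full epochs altogether, and the number of calls is $O((d+\ell_j)\ln K)$. This proves Theorem 2. ∎

Restarting the algorithm of Theorem 1 at doubling horizons also gives expected regret $O(d\sqrt K)$ for every $K$, without knowledge of $K$, using $O(d\ln K\ln(d\ln K))$ calls.

## 5 Lower Bounds

Each call reveals at most one arm. A lower bound on the number of distinct arms pulled is therefore a lower bound on the calls of any oracle algorithm. In this section the noise is standard Gaussian. The proofs are in Appendix B.

**Theorem 3 (Number of calls).** *There are universal constants $c,C>0$ and, for each $d\ge3$, a compact arm set $\mathcal A_d$ with the following property. Let $\Gamma\ge2$ and suppose that*
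$$H:=\frac{\ln(K/d^2)}{\ln\Gamma}\ge C.$$
*Consider any randomized algorithm, possibly one that knows $\mathcal A_d$. Call it successful at $k$ if $\mathbb P(\mathrm{Regret}(k)\le\Gamma d\sqrt k)\ge1/2$ for every $\theta^\star$ in the unit ball.*

*(a) If it is successful at $K$, then for some $\theta^\star$ the expected number of distinct arms it pulls in $K$ rounds is at least $cd\ln H$.*

*(b) If it is successful at every $k\le K$, the same holds with $cdH$ in place of $cd\ln H$.*

**Remark 3 (Tightness).** For $\Gamma$ above a universal constant, Theorem 1 gives regret $\Gamma d\sqrt K$ with $O(d\ln H+d\ln d/\ln\Gamma)$ calls. The oracle complexity is thus $\Theta(d\ln H)$ whenever $\ln d=O(\ln\Gamma\ln H)$. This includes minimax regret with $\ln K\ge d^{\Omega(1)}$, where the answer is $\Theta(d\ln\ln K)$. It also includes every $\Gamma\ge d^{\Omega(1)}$. Part (b) shows that maintaining minimax regret at all times requires $\Omega(d\ln(K/d^2))$ calls, so the known horizon in Theorem 1 is essential.

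UCB has regret $\widetilde O(d\sqrt K+\sqrt{dK\ln(1/\delta)})$, whereas in Theorem 1 the factor $\sqrt{\ln(1/\delta)}$ multiplies $d\sqrt K$. For algorithms that make $Q$ calls, this product is unavoidable up to a factor of order $\sqrt{\ln Q}$.

**Proposition 1 (Dependence on confidence).** *Let $\delta\le1/4$, $K\ge d^2\ln(1/\delta)$ and $\ln(8Q)\le d/8$. For every oracle algorithm that makes at most $Q\ge1$ calls, there is an instance on which, with probability greater than $\delta$,*
$$\mathrm{Regret}(K)\ge\frac d{16}\sqrt{\frac{K\ln(1/\delta)}{\ln(8Q)}}.$$

## 6 Conclusion

Using absolute perturbations to certify designs gives minimax regret on every fixed compact arm set with $O(d\ln d+d\ln\ln K)$ linear maximizations, and $\Omega(d\ln\ln(K/d^2))$ are necessary. We have not optimized the constants, which are large. We leave open whether the additive $d\ln d$ term is needed.

## A Useful Lemmas

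The lemmas in this appendix are known in various forms. We include short proofs of the versions we use. Throughout, $Z,Z_1,Z_2,\dots$ are independent standard normal variables.

**Lemma 4 (Small balls).** *For a centered Gaussian vector $X$ and a seminorm $N$, we have $\mathbb P(N(X)\le1)\cdot\mathbb EN(X)\le2$.*

*Proof.* We may assume that $p=\mathbb P(N(X)\le1)$ lies in $(0,1)$. Choose $s$ with $\mathbb P(|Z|\le s)=p$, so that $s\ge p\sqrt{\pi/2}$.

The S-inequality of Latała and Oleszkiewicz (1999) states the following. If a closed symmetric convex set $A$ has $\mathbb P(X\in A)=\mathbb P(|Z|\le s)$, then $\mathbb P(X\in tA)\ge\mathbb P(|Z|\le ts)$ for all $t\ge1$. Applying it to $A=\{N\le1\}$ gives
$$\mathbb EN(X)\le1+\int_1^\infty\mathbb P(|Z|>ts)\,dt\le1+\frac{\sqrt{2/\pi}}s\le\frac2p.\qquad∎$$

**Lemma 5 (Convex comparison).** *If $\eta_1,\dots,\eta_n$ are conditionally zero-mean and $1$-sub-Gaussian, then $\mathbb E\Psi(\eta_1,\dots,\eta_n)\le\mathbb E\Psi(4Z_1,\dots,4Z_n)$ for every convex $\Psi\ge0$.*

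*Proof.* First let $n=1$. A convex function on $\mathbb R$ is an affine function plus a nonnegative mixture of the functions $(\pm y-t)_+$ with $t\ge0$. It suffices to compare the expectations of these. Using $y_+\le e^{(t+1)y-1}$, we get
$$\mathbb E(\pm\eta_1-t)_+\le e^{-(1+t^2)/2}.$$
On the other hand,
$$\mathbb E(4Z-t)_+=\frac4{\sqrt{2\pi}}\int_0^\infty ye^{-(y+t/4)^2/2}\,dy\ge\sqrt{2/\pi}\,e^{-t^2/16}\ge e^{-(1+t^2)/2}.$$
For general $n$, replace $\eta_n,\eta_{n-1},\dots,\eta_1$ in that order, conditioning on the past each time. ∎

**Lemma 6 (Information from adaptive measurements; cf. Kakade and Ng, 2004).** *Let $z$ be a random vector in $\mathbb R^d$ with $\mathbb E\|z\|_2^2\le d$, independent of the $Z_t$. Let $y_t=\psi_t^\top z+Z_t$ for $t\le k$, where $\psi_t$ is a function of $y_1,\dots,y_{t-1}$. With $S=\sum_t\psi_t\psi_t^\top$, the mutual information satisfies*
$$\mathcal I(z;y)\le\tfrac d2+\tfrac12\mathbb E\ln\det(I+S).$$

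*Proof.* Let $p_z$ be the density of $y$ given $z$, and let $q$ be the mixture of $p_{z'}$ over $z'\sim\mathcal N(0,I)$. For fixed $y$, the function $z'\mapsto\ln p_{z'}(y)$ is quadratic with Hessian $-S$. Gaussian integration gives
$$q(y)=\det(I+S)^{-1/2}\max_{z'}p_{z'}(y)e^{-\|z'\|_2^2/2}.$$
Bound the maximum below by its value at $z$, and use $\mathcal I(z;y)\le\mathbb E\ln(p_z(y)/q(y))$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 3

We build a self-similar instance and show that a successful algorithm pulls $\Omega(d)$ distinct arms in each of many disjoint ranges of gaps.

**Step 1. The instance.** For $u,v\in\{\pm1\}^{\mathbb N}$ and indices $i,j\ge1$, let $c_{ij}=4^{-i}16^{-j}$ and
$$x(u)=\sum_i4^{-i}u_i,\quad s(v)=\sum_j16^{-j}v_j,\quad f(u)=\sum_{j<i}c_{ij}u_iu_j,\quad g(v)=\sum_{i\le j}c_{ij}v_iv_j.$$
Define
$$D(u,v)=f(u)+g(v)-x(u)s(v)=\sum_{j<i}c_{ij}u_i(u_j-v_j)+\sum_{i\le j}c_{ij}v_j(v_i-u_i).$$

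Let $m$ be the first index at which $u$ and $v$ differ, with $m=\infty$ if $u=v$. Terms with $\min\{i,j\}<m$ vanish. The term $i=j=m$ equals $2\cdot64^{-m}$. The remaining terms have total absolute value at most $2(\frac{64}{45}-1)64^{-m}$. Hence
$$64^{-m}\le D(u,v)\le3\cdot64^{-m}. \tag{10}$$

Let $n=d-2$, so that $d\le3n$. For tuples $\mathbf u=(u^1,\dots,u^n)$ and $\mathbf v=(v^1,\dots,v^n)$ of sign sequences, set
$$\phi(\mathbf u)=\Big(\frac{x(u^1)}{\sqrt n},\dots,\frac{x(u^n)}{\sqrt n},\ \frac2n\sum_pf(u^p),\ \frac12\Big),$$
$$\theta(\mathbf v)=\Big(\frac{s(v^1)}{\sqrt n},\dots,\frac{s(v^n)}{\sqrt n},\ -\frac12,\ -\frac2n\sum_pg(v^p)\Big).$$
Both maps are continuous and injective. They take values in the unit ball, since $|x|\le1/3$, $|s|\le1/15$ and $|f|,|g|\le1/45$. Let $\mathcal A_d$ be the image of $\phi$, and identify arms with tuples.

Draw $\mathbf v$ with independent uniform signs and let $\theta^\star=\theta(\mathbf v)$. The mean reward of $\mathbf u$ is $-\frac1n\sum_pD(u^p,v^p)$, so the optimal reward is zero. Let $m_p$ be the first index at which $u^p$ and $v^p$ differ. By (10),
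$$\Delta(\mathbf u)\ge G(\mathbf u):=\frac1n\sum_p64^{-m_p}.$$

**Step 2. Many arms in each range.** Put $a_0=200+\lceil\log_2\Gamma\rceil$ and $L_k=\lfloor\log_{64}(\sqrt k/(\Gamma d))\rfloor$.

**Lemma 7.** *Suppose the algorithm is successful at $k$. Let $L=L_k$, and let $a$ be an integer with $a_0\le a\le L/9$. With probability at least $1/4$, the first $k$ rounds contain at least $d/3000$ distinct arms with*
$$64^{a-L}<G\le64^{9a-L}.$$

*Proof.* Let $\mathcal R=\Gamma d\sqrt k$, so that
$$64^{-L-1}<\mathcal R/k\le64^{-L},\qquad\mathcal R^2/k\le9\Gamma^2n^2. \tag{11}$$
Set $b=L-2a$. Condition on the algorithm's random seed and on the first $b$ signs of every $v^p$. These determine the function
$$\bar G(\mathbf u)=\frac1n\sum_p64^{-\min\{m_p,b+1\}},$$
which satisfies $G\le\bar G\le G+64^{-b-1}$.

*Variance of a reward.* We can write
$$D(u,v)=f(u)+\sum_j16^{-j}v_j\Big[\sum_{i\le j}4^{-i}(v_i-u_i)-\sum_{i>j}4^{-i}u_i\Big].$$
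The terms with $j\le b$ are fixed by the conditioning. For $j>b$, the bracket has absolute value at most $\frac83\,4^{-\min\{m,b+1\}}$. So the terms with $j>b$ sum to at most $16^{-b}4^{-\min\{m,b+1\}}$ in absolute value.

Let $\mu$ and $\Sigma$ be the conditional mean and covariance of $\theta^\star$. Independence across $p$ and Jensen's inequality give, for every arm,
$$\|\phi(\mathbf u)\|_\Sigma^2\le\frac{4^{-4b}}{n^2}\sum_p16^{-\min\{m_p,b+1\}}\le\frac{4^{-4b}}n\,\bar G(\mathbf u)^{2/3}. \tag{12}$$

*A stopped experiment.* Call an arm *near* if $\bar G\le64^{9a-L}$, and *far* otherwise. Let $q=\lfloor n/1000\rfloor$. Run the algorithm for $k$ rounds, but stop just before a pull if either

1. the selected arm would be the $(q+1)$st distinct near arm, or
2. it is far and would raise the sum of $\bar G$ over far pulls above $2\mathcal R$.

Let $\mathcal L$ be the set of near arms selected, including any that triggered the stop. Then $|\mathcal L|\le q+1\le2^n$.

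Write $\theta^\star=\mu+\Sigma^{1/2}z$ with $z$ in the range of $\Sigma$, so that $\mathbb E\|z\|_2^2\le d$. Before the stop, set $\psi_t=\Sigma^{1/2}\phi_t$ and $y_t=r_t-\phi_t^\top\mu$. Afterwards, set $\psi_t=0$ and let $y_t$ be pure noise. Then Lemma 6 applies, $z$ determines $\mathbf v$, and $y$ determines $\mathcal L$.

*The information gathered.* Split $S=\sum_t\psi_t\psi_t^\top$ into $S_{\rm near}+S_{\rm far}$. Far arms satisfy $\bar G^{2/3}\le4^{L-9a}\bar G$. By (11), (12) and $a\ge a_0$,
$$\operatorname{tr}S_{\rm far}\le\frac{2\mathcal R}n64^{-L}4^{-a}\le1152\,\Gamma^24^{-a}n\le n,$$
$$\operatorname{tr}S_{\rm near}\le\frac kn64^{-2L}4^{26a}\le36864\,\Gamma^24^{26a}n\le4^{27a}n.$$
The matrix $S_{\rm near}$ has rank at most $q$. Applying $\ln(1+\lambda)\le27a\ln4+4^{-27a}\lambda$ to its nonzero eigenvalues gives
$$\ln\det(I+S)\le\ln\det(I+S_{\rm near})+\operatorname{tr}S_{\rm far}\le27aq\ln4+2n.$$
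By Lemma 6, $\mathcal I(z;y)\le\frac52n+27aq\ln2$.

*The information needed.* Call an arm a *hit* if $G\le64^{a-L}$. A hit has $m_p\ge L-a$ for at least half of the indices $p$. For each such $p$, it matches the $a-1$ unrevealed signs of $v^p$ in positions $b+1,\dots,L-a-1$. If $y$ and $z$ were independent, then $\mathcal L$ would contain a hit with probability at most
$$2^n\cdot2^n\cdot2^{-(a-1)n/2}\le2^{-an/4}.$$
By data processing for relative entropy, an event of probability at most $p_0$ under the product of the marginals has true probability at most $(\mathcal I(z;y)+\ln2)/\ln(1/p_0)$. Thus
$$\mathbb P(\mathcal L\text{ contains a hit})\le\frac{19}a+\frac{108q}n<\frac14.$$

*Conclusion.* Now remove the conditioning. With probability at least $1/4$, we have $\mathrm{Regret}(k)\le\mathcal R$ and $\mathcal L$ contains no hit. Consider this event.

Far arms satisfy $\bar G\le2G\le2\Delta$, so the second stopping rule is not triggered. Some arm pulled by round $k$ has $G\le\mathcal R/k\le64^{-L}$. That arm is near and is a hit, yet it is not in $\mathcal L$. So the first stopping rule was triggered, and $|\mathcal L|=q+1\ge d/3000$. Every arm of $\mathcal L$ is pulled by round $k$ in the unstopped run. Each is near and is not a hit, so it lies in the stated range. ∎

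**Step 3. Counting disjoint ranges.** By Lemma 7, each range contributes at least $d/12000$ to the expected number of distinct arms. For $C$ large enough, $L_K/a_0=\Omega(H)$.

For (a), take $k=K$ and $a=a_0,9a_0,9^2a_0,\dots$, as long as $9a\le L_K$. This gives $\lfloor\log_9(L_K/a_0)\rfloor=\Omega(\ln H)$ disjoint ranges.

For (b), take $a=a_0$ and let $L$ run over the positive multiples of $9a_0$ up to $L_K$. The horizon $k=\lceil\Gamma^2d^264^{2L}\rceil$ satisfies $k\le K$ and $L_k=L$. This gives $\lfloor L_K/(9a_0)\rfloor=\Omega(H)$ disjoint ranges.

Both bounds hold on average over $\mathbf v$, and hence for some $\mathbf v$. ∎

### B.2 Proof of Proposition 1

Set
$$s=\sqrt{\frac{2\ln(8Q)}d}\le\frac12,\qquad S=\sqrt{\frac{8Ks^2}d},\qquad\gamma=\frac{\sqrt{\ln(1/\delta)}}{2S}\le1.$$
For a unit vector $u$, let the arm set be the ball of radius $s$ together with $u$, and let $\theta^\star=\gamma u$. On query $v$, the oracle returns $u$ if $u^\top v>s\|v\|_2$. Otherwise it returns $sv/\|v\|_2$, or $0$ if $v=0$.

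As a reference, run the algorithm on the ball alone with parameter zero, and draw $u$ independently and uniformly from the unit sphere. Let $\mathcal E$ be the event that

1. no query $v$ has $u^\top v>s\|v\|_2$,
2. $\sum_k(\phi_k^\top u)^2\le S^2$, and
3. $|\sum_k(\phi_k^\top u)r_k|\le S$.

The spherical cap bound states that $\mathbb P(u^\top e>s)\le e^{-ds^2/2}$ for a fixed unit vector $e$ (Ball, 1997, Lemma 2.2). So the first condition fails with probability at most $1/8$. The sum in the second condition has mean at most $Ks^2/d=S^2/8$. The sum in the third is a martingale whose second moment has the same bound. By Markov's inequality, $\mathbb P(\mathcal E)\ge5/8$.

Fix $u$, the random seed and a reward sequence in $\mathcal E$. The algorithm makes the same queries and pulls in the true instance as in the reference. The likelihood ratio of the true rewards to the reference rewards is
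$$\exp\Big(\gamma\sum_k(\phi_k^\top u)r_k-\frac{\gamma^2}2\sum_k(\phi_k^\top u)^2\Big)\ge e^{-\gamma S-\gamma^2S^2/2}\ge\delta^{5/8}.$$
Hence, for some $u$, the algorithm never receives the arm $u$ with probability at least $\frac58\delta^{5/8}>\delta$. On that event,
$$\mathrm{Regret}(K)\ge K\gamma(1-s)\ge\frac{K\gamma}2=\frac d{16}\sqrt{\frac{K\ln(1/\delta)}{\ln(8Q)}}.\qquad∎$$
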